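# One Causal Attention Head Solves Random Regression Prompts at a Dimension-Free Second-Order Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Transformers trained on in-context linear regression appear to converge across layers like Newton's method. These models are causally masked, but the published constructions that explain the rate are not. We close this gap for linear attention on random prompts. Suppose the inputs follow a sub-Gaussian design with unknown covariance. Then a causal network with one head per layer and width $O(d)$ computes the ridge predictions on all prefixes, to relative error $\epsilon$, in $O(\log\kappa\,\log\log\kappa+\log\log(1/\epsilon))$ layers. Here $\kappa$ bounds the condition number, and the depth depends on neither the dimension nor the prompt length. With $O(\log\log\kappa)$ heads the depth falls to $O(\log\kappa+\log\log(1/\epsilon))$, which is optimal even without a mask. For arbitrary input distributions the dimension enters only through $\log\log d$. The proofs rest on a seminorm in which a masked head is bounded by an absolute constant.

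## 1 Introduction

Which algorithm a transformer runs when it learns a linear model from its prompt is still disputed. An early answer was gradient descent, with one step per layer [2, 23]. Fu, Chen, Jia and Sharan [7] found that trained networks improve much faster than this, and that their layers track the Newton–Schulz iteration. They also showed that width $O(d)$ is enough to run that iteration in dimension $d$. The resulting depth is $O(\log\kappa+\log\log(1/\epsilon))$, whatever the dimension.

The explanation leaves a problem open. The trained networks are causal: each token sees only its predecessors, and one forward pass makes a prediction from every prefix. The second-order constructions let all examples attend to one another, so that they share a single matrix to invert. Under a mask, every token has a different matrix. The published causal constructions that we know are first-order methods, and need at least on the order of $\sqrt\kappa\log(1/\epsilon)$ layers. Can a causal network of width $O(d)$ converge at second order, at a depth that does not grow with the dimension?

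In this paper we show that it can, on random prompts of the kind used in these experiments. One linear attention head per layer suffices, and the depth is within a factor $\log\log\kappa$ of the best possible. Spending that factor on heads gives the optimal depth. The weights are blocks of multiples of the identity and do not depend on the covariance.

The algorithm stores the inverses for all prefixes as partial sums of one sequence of rank-one matrices, and corrects this sequence by Newton steps. The difficulty is in the analysis. A mask truncates a matrix to its lower triangle, which can inflate the operator norm by a logarithm of the size. We therefore measure errors after allowing an adversary to apply a contraction to each token, chosen before that token is drawn. With this measure a masked head is bounded by a constant, and the depth is governed by the size of the data in the same measure. We then bound that size for sub-Gaussian designs and for general distributions.

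## 2 Related Work

Garg et al. [8] introduced in-context regression as a test bed for transformers. Akyürek et al. [2] and von Oswald et al. [23] constructed layers that take gradient steps, and the former also implement a single Sherman–Morrison update. Second-order constructions without a causal mask are due to Fu et al. [7], Giannou et al. [9] and Vladymyrov et al. [22].

Ding et al. [5] showed that masking the gradient construction changes its limit to online gradient descent. The closest positive result is Proposition 2 of von Oswald et al. [24]. It approximates the ridge solution on every prefix by a polynomial whose degree grows linearly with depth. That work goes on to build recursive least squares into a special layer. On random prompts, our bounds improve exponentially on the polynomial method in both $\kappa$ and $\log(1/\epsilon)$.

Several ingredients are classical. The vectors that we compute are the gains and innovations of recursive least squares [11]. Liang and Recht [13] write all prefix solutions as partial sums from one QR factorization, and telescope the updates to obtain a mistake bound. Identity (3.2) below is the matrix form of that representation. Combining Newton's iteration with a compressed inverse and a homotopy is standard for structured matrices [16]. The logarithmic growth of triangular truncation is in Kwapień and Pełczyński [12], and Oswald and Zhou [15] studied how reordering reduces it. Our supremum over predictable multipliers is modelled on the semimartingale norms of stochastic integration [6].

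## 3 A Depth Bound for Causal Attention

A prompt is a sequence $(x_t,y_t)\in\mathbb R^d\times\mathbb R$, $1\le t\le n$, adapted to a filtration $(\mathcal F_t)$. Let $\Sigma_t=\sum_{s\le t}x_sx_s^\top$. Throughout, $\kappa\ge2$ and $\epsilon,\delta\in(0,1/16]$. The ridge predictions are
$$
y_t^\star=x_t^\top(\Sigma_{t-1}+\kappa^{-1}I)^{-1}\sum_{s<t}x_sy_s .
$$
We fix the scale through the event $\mathcal E=\{\Sigma_n\preceq I\}$, on which every matrix inverted here has condition number at most $1+\kappa$. A network with outputs $\hat y_t$ *fails* if $\mathcal E$ occurs and
$$
\sum_{t=1}^n(\hat y_t-y_t^\star)^2>\epsilon^2\sum_{t=1}^n y_t^2 .
$$

A causal linear transformer of width $D$ starts from $h_t=(x_t,y_t,0)\in\mathbb R^D$ and applies layers
$$
h_t\leftarrow Wh_t+\sum_{\text{heads}}\ \sum_s\langle Qh_t,Kh_s\rangle Vh_s .
$$
Each head has its own matrices and sums over either $s\le t$ or $s<t$. The two masks differ by a tokenwise term, which two bilinear feed-forward blocks [19] compute exactly. The output $\hat y_t$ is a coordinate of the last state. Arithmetic is exact.

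We describe networks as programs. A *register* is an adapted sequence $r=(r_1,\dots,r_n)$ in $\mathbb R^d$. In one round of a program, each register is replaced by a fixed linear combination of registers, or by a head
$$
\mathsf H(q,f,g)_t=\sum_s\langle q_t,f_s\rangle g_s
$$
with either mask. A round is one layer, and a register takes $d$ coordinates.

Let $|r|$ be the operator norm of the matrix with columns $r_t$. Matrices $A_t$ are *predictable* if each $A_t$ is $\mathcal F_{t-1}$-measurable. Fix $p\ge1$. For an event $\mathcal G$, define the seminorm
$$
\|r\|_{\mathcal G}=\sup_A\big(\mathbb E\,\mathbf 1_{\mathcal G}|Ar|^p\big)^{1/p},\qquad (Ar)_t=A_tr_t, \tag{3.1}
$$
where $A$ ranges over predictable $d\times d$ matrices with $\|A_t\|\le1$. For a pair of registers we take the larger of the two values.

The proofs start from $\mathcal G=\mathcal E$ and repeatedly shrink this event, which preserves all earlier bounds. A step *has cost* $\pi$ if it lowers $\mathbb P(\mathcal G)$ by at most $\pi$. The following lemma removes the dimension from the analysis.

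**Lemma 3.1.** *For registers $q,f,g$ and $\theta\ge1$, there is $\mathcal G'\subseteq\mathcal G$, at cost $3\theta^{-p}$, such that*
$$
\|\mathsf H(q,f,g)\|_{\mathcal G'}\le2\theta^2\|q\|_{\mathcal G}\|f\|_{\mathcal G}\|g\|_{\mathcal G}.
$$

Next we define the quantities to be computed. Given a register $w$ and $z\ge0$, put
$$
S_t=\sum_{s\le t}w_sw_s^\top,\quad P_t=(I+zS_t)^{-1},\quad u_t=P_tw_t,\quad v_t=P_{t-1}w_t,\quad \sigma_t=\sqrt{1+z\langle w_t,v_t\rangle}.
$$
We call $(u,v)$ the *gains* of $w$ at $z$. Since $P_{t-1}-P_t=P_t(zw_tw_t^\top)P_{t-1}=zu_tv_t^\top$,
$$
v_t=\sigma_t^2u_t,\qquad P_t=I-z\sum_{s\le t}u_sv_s^\top . \tag{3.2}
$$
Once the gains are known, a single head applies the inverse of every prefix.

Write $u^\eta,v^\eta,\sigma^\eta$ for the case $w=x$, $z=\eta$. The *innovations* of the prompt are
$$
w^\eta_t=\sqrt{1+\eta}\;v^\eta_t/\sigma^\eta_t=\sqrt{1+\eta}\;\sigma_t^\eta u_t^\eta .
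$$
By (3.2),
$$
\sum_{s\le t}w^\eta_s(w^\eta_s)^\top=(1+\eta)\Sigma_t(I+\eta\Sigma_t)^{-1}, \tag{3.3}
$$
which is at most $I$ on $\mathcal E$. Our general result bounds the size of a network by the seminorm of the innovations.

**Theorem 3.2.** *Let $\Gamma\ge2$ and $m=\lceil\log_2(\Gamma\log_22\kappa)\rceil$. There are causal linear transformers with*

*(a) one head per layer, width $O(d)$ and depth $O(m\log\kappa+\log\log\frac1\epsilon)$;*

*(b) $O(m)$ heads per layer, width $O(md)$ and depth $O(\log\kappa+m+\log\log\frac1\epsilon)$.*

*Their programs depend only on $\kappa,\Gamma,\epsilon$. If $\|w^\eta\|_{\mathcal E}\le\Gamma$ for all $\eta\in[0,\kappa]$, each fails with probability $O(m(m+\log\kappa)e^{-p})$.*

The proof uses three more lemmas. All four lemmas are proved in Section 4.

Our subprograms take a pair $(a,b)$ as input. Given a guess $(\hat u,\hat v)$, let $\hat S_t=\sum_{s\le t}a_sb_s^\top$ and $\hat P_t=I-z\sum_{s\le t}\hat u_s\hat v_s^\top$. A *Newton step* is
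$$
\begin{aligned}
\hat u_t^+&=\hat u_t+\hat P_t\big(a_t-(I+z\hat S_t)\hat u_t\big),\\
\hat v_t^+&=\hat v_t+\hat P_{t-1}\big(b_t-(I+z\hat S_{t-1})\hat v_t\big).
\end{aligned}
$$
It uses four heads and $O(1)$ registers.

For positive adapted scalars $c_t$, let $D_c(a,b)=(c_ta_t,\,b_t/c_t)_t$. A program from pairs to pairs is *balanced* if it commutes with every $D_c$. Applying $D_c$ to both $(a,b)$ and $(\hat u,\hat v)$ leaves $\hat S$ and $\hat P$ unchanged. Hence a balanced program followed by Newton steps is balanced.

Call $w$ *admissible* if $S_n\preceq I$ on $\mathcal G$ and $\|w\|_{\mathcal G}\le\Gamma$. The *error* of a guess is its distance from the gains of $w$ in the seminorm. Put $\gamma_0(z)=(18(1+z)^2\Gamma^3)^{-4}$.

**Lemma 3.3.** *Let $a=b=w$ be admissible, and let a guess have error at most $\gamma\le\gamma_0(z)$. After $N$ Newton steps the error is at most $\gamma^{(5/4)^N}$. The total cost is $O(\gamma^{p/8})=O(e^{-p})$, for any $N$.*

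**Lemma 3.4.** *In each case below, a balanced program of $O(m)$ rounds maps $(w,w)$, for every admissible $w$, to a guess with error at most $\gamma_0(z)$.*

*(a) If $z\le1/4$, it uses one head per round and $O(1)$ registers.*

*(b) If $z\le2^m$, it uses $O(m)$ heads per round and $O(m)$ registers.*

*All registers have seminorm $2^{O(m)}$, and the absolute coefficients of each linear combination sum to $2^{O(m)}$. These bounds persist if Newton steps are appended. The cost is $O(e^{-p})$ per head.*

**Lemma 3.5.** *Let a program have $\ell$ rounds and absolute coefficient sums at most $M\ge1$. Suppose that on some input all its registers have seminorm at most $M$. Put $\Lambda=(180M^2)^\ell$. Changing the input by at most $\Delta\le1/\Lambda$ in the seminorm changes the output by at most $\Lambda\Delta$, at cost $9e^{-p}$ per head.*

**Proof of Theorem 3.2.** Define $z$ by $(1+z)^J=1+\kappa$, where $J$ is the least positive integer for which $z$ is in the relevant range of Lemma 3.4. Then $J=O(\log\kappa)$ in case (a), and $J=O(1+m^{-1}\log\kappa)$ in case (b).

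Let $\Psi$ be the program of Lemma 3.4, followed by $N$ Newton steps and multiplication by $\sqrt{1+z}$. The network keeps a copy of the prompt and iterates
$$
\hat\pi_0=(x,x),\qquad\hat\pi_{j+1}=\Psi(\hat\pi_j),\qquad 0\le j<J.
$$
Put $\eta_j=(1+z)^j-1$. We compare $\hat\pi_j$ with $\pi_j=\sqrt{1+\eta_j}\,(u^{\eta_j},v^{\eta_j})$. Let $D_j=D_{\sigma^{\eta_j}}$ and $\Delta_j=\|D_j(\hat\pi_j-\pi_j)\|_{\mathcal G}$, so that $\Delta_0=0$.

Fix $j$ and let $w=w^{\eta_j}$. This register is admissible, and $D_j\pi_j=(w,w)$. By (3.3),
$$
(I+zS_t)^{-1}=(I+\eta_{j+1}\Sigma_t)^{-1}(I+\eta_j\Sigma_t).
$$
So $D_j\pi_{j+1}$ is exactly $\sqrt{1+z}$ times the gains of $w$ at $z$. Because $\Psi$ is balanced,
$$
D_j(\hat\pi_{j+1}-\pi_{j+1})=\big[\Psi(D_j\hat\pi_j)-\Psi(w,w)\big]+\big[\Psi(w,w)-D_j\pi_{j+1}\big].
$$
If $\Lambda\Delta_j\le1$, Lemma 3.5 bounds the first term by $\Lambda\Delta_j$, where $\log\Lambda=O(m(m+N))$. Lemma 3.3 bounds the second by $\sqrt{1+z}\,\gamma$, where $\gamma=\exp(-(5/4)^N)$.

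On $\mathcal E$, every $\sigma_t^\eta$ with $\eta\le\kappa$ lies in $[1,\sqrt{1+\kappa}]$. Replacing $D_j$ by $D_{j+1}$ therefore loses at most a factor $\sqrt{1+\kappa}$. This gives
$$
\Delta_{j+1}\le(1+\kappa)(\Lambda\Delta_j+\gamma),\qquad\text{and so}\qquad\Delta_j\le\big(2(1+\kappa)\Lambda\big)^j\gamma .
$$
The logarithm of $(2(1+\kappa)\Lambda)^{J+1}/\gamma_0(\kappa)$ is $O(4^m(m+N))$. Take $N$ to be a large constant multiple of $m$, so that $(5/4)^N$ exceeds it. Then $\Lambda\Delta_j\le1$ throughout, and $\Delta_J\le\gamma_0(\kappa)$.

It follows that $\hat\pi_J/\sqrt{1+\kappa}$ has error at most $\gamma_0(\kappa)$ as a guess for the gains of $x=w^0$ at $\kappa$. Apply $O(\log\log(\kappa/\epsilon))$ Newton steps with $a=b=x$ and parameter $\kappa$. They give $\|\hat v-v^\kappa\|_{\mathcal G}\le\epsilon/(e\kappa)$. A last head outputs
$$
\hat y_t=\kappa\sum_{s<t}\langle\hat v_t,x_s\rangle y_s ,
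$$
which does not depend on $y_t$.

Let $\beta_t=\sum_{s<t}x_sy_s$. Then $\hat y_t-y_t^\star=\kappa\beta_t^\top(\hat v_t-v_t^\kappa)$, and $\|\beta_t\|\le\|y\|$ on $\mathcal E$. The matrices $A_t=\mathbf e_1\beta_t^\top/\|\beta_t\|$, taken to be zero when $\beta_t=0$, are predictable contractions. By Markov's inequality, at cost $e^{-p}$,
$$
\|\hat y-y^\star\|\le\kappa\|y\|\,|A(\hat v-v^\kappa)|\le\epsilon\|y\| .
$$
The $J$ copies of $\Psi$ have $O(Jm)$ rounds and $O(m(m+\log\kappa))$ heads in total. This gives the stated depths and failure probability. ∎

The networks inherit the online guarantees of ridge regression. With $G$ the Gram matrix of the inputs, the bound of [13, Sections 3 and 5] reads
$$
\|y-y^\star\|^2\le\big(\kappa^{-1}+\max_t\|x_t\|^2\big)\,y^\top(G+\kappa^{-1}I)^{-1}y .
$$
On $\mathcal E$, a network that does not fail has cumulative squared loss at most twice the right side plus $2\epsilon^2\|y\|^2$.

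## 4 Proofs of the Lemmas: Heads and Newton Steps

We use three properties of (3.1).

1. If $B_t$ is predictable and all $\|B_t\|\le\beta$ on $\mathcal G$, then $\|Br\|_{\mathcal G}\le\beta\|r\|_{\mathcal G}$. Indeed, $A_tB_t\mathbf 1\{\|B_t\|\le\beta\}/\beta$ is a predictable contraction.
2. If random scalars satisfy $|c_t|\le\beta$ on $\mathcal G$, then $\|cr\|_{\mathcal G}\le\beta\|r\|_{\mathcal G}$. Indeed, the matrix $Ar$ is multiplied on the right by a diagonal matrix.
3. By Markov's inequality, $|r|\le\theta\|r\|_{\mathcal G}$ can be imposed at cost $\theta^{-p}$.

The first two properties and (3.2) show that the gains of an admissible register have seminorm at most $\Gamma$.

**Bounding a head (Lemma 3.1).** Impose property 3 for $q$, $f$ and $g$. With the mask $s\le t$,
$$
\mathsf H(q,f,g)_t=B_tq_t+\langle q_t,f_t\rangle g_t,\qquad B_t=\sum_{s<t}g_sf_s^\top .
$$
The matrix $B_t$ is predictable and has norm at most $|g||f|$. The scalar $\langle q_t,f_t\rangle$ has absolute value at most $|q||f|$. Apply property 1 to the first term and property 2 to the second. With the mask $s<t$, the second term is absent. ∎

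**The Newton step (Lemma 3.3).** Let $\tilde u=\hat u-u$, $\tilde v=\hat v-v$ and $r_t=(I+zS_t)\tilde u_t$. Then $\hat u_t^+-u_t=(P_t-\hat P_t)r_t$. By (3.2),
$$
P_t-\hat P_t=z\sum_{s\le t}\big(\tilde u_s\hat v_s^\top+u_s\tilde v_s^\top\big).
$$
In terms of heads,
$$
r=\tilde u+z\,\mathsf H(\tilde u,w,w),\qquad \hat u^+-u=z\,\mathsf H(r,\hat v,\tilde u)+z\,\mathsf H(r,\tilde v,u).
$$
Lemma 3.1 gives $\|r\|_{\mathcal G}\le3\theta^2(1+z)\Gamma^2\gamma$. Since $\|\hat v\|_{\mathcal G}\le2\Gamma$, it then gives
$$
\|\hat u^+-u\|_{\mathcal G}\le18\theta^4(1+z)^2\Gamma^3\gamma^2\le\theta^4\gamma^{7/4}.
$$
The same calculation with the mask $s<t$ bounds $\hat v^+-v$.

Choose $\theta=\gamma^{-1/8}$. The new error is at most $\gamma^{5/4}$, at cost $18\gamma^{p/8}$. Since $\gamma\le144^{-4}$, successive costs decrease geometrically. ∎

**The initial guess with one head (Lemma 3.4(a)).** We first record a consequence of properties 1 and 2. Let $T_t=B_t+g_tf_t^\top$ with $B_t$ predictable. Suppose that $\|B_t\|$, $\|T_t\|$, $\|f_t\|$ and $\|r_t\|$ are at most $1$ on $\mathcal G$. Then
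$$
\|Tr\|_{\mathcal G}\le\|r\|_{\mathcal G}+\|g\|_{\mathcal G},\qquad \|T_tr_t\|\le1\ \text{ on }\mathcal G. \tag{4.1}
$$
Iterating with $T_t=S_{t-1}+w_tw_t^\top$ shows that $(S_t^iw_t)_t$ has seminorm at most $(i+1)\Gamma$. By property 1, the same bound holds for $(S_{t-1}^iw_t)_t$.

The program accumulates
$$
\hat u_t=\sum_{i<k}(-z\hat S_t)^ia_t,\qquad \hat v_t=\sum_{i<k}(-z\hat S_{t-1})^ib_t ,
$$
using one head for each term. It is balanced. On input $(w,w)$ its error is at most
$$
\Gamma\sum_{i\ge k}(i+1)4^{-i}\le2^{1-k}\Gamma . \tag{4.2}
$$
So $k=O(m)$ suffices, and all registers have seminorm $O(k\Gamma)$.

An appended Newton step performs $O(1)$ operations on registers of seminorm at most $2\Gamma$, with coefficients $O(1+z)$. Lemma 3.1 with $\theta=e$ bounds its registers by $2^{O(m)}$ whenever $z=2^{O(m)}$. ∎

**The initial guess with several heads (Lemma 3.4(b)).** Let $k$ be a large constant multiple of $m$. At level $\zeta$, we maintain guesses with error at most $22^{-k}$ at the nodes
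$$
z_i=\zeta\Big(1+\frac i{4k}\Big),\qquad0\le i\le k .
$$
Start at the first level of the form $z(5/6)^j$, $j\ge0$, that is at most $1/5$. There (4.2) with $6k$ terms supplies the guesses. We show how to pass from $\zeta$ to $6\zeta/5$ in $O(1)$ rounds. After $O(m)$ such passages, $z_0=z$.

Let $z'$ be a new node, so that $|z'-z_i|\le\zeta/2$ for every $i$. The Lagrange polynomials $L_i$ of the old nodes satisfy
$$
\sum_i|L_i(z')|\le\sum_i\frac{(2k)^k}{i!\,(k-i)!}=\frac{(4k)^k}{k!}\le11^k .
$$
For $s\ge0$, the interpolation remainder is
$$
\frac1{1+z's}-\sum_i\frac{L_i(z')}{1+z_is}=\frac1{1+z's}\prod_i\frac{z_i-z'}{z_i}\prod_i\frac{z_is}{1+z_is}.
$$
This is immediate for $s=0$. For $s>0$, multiply by $1+z's$ and compare the two polynomials in $z'$ at the nodes and at $-1/s$.

Substitute $S_t$ for $s$ and apply both sides to $w_t$. The first product has absolute value at most $2^{-k}$. The factors of the second are
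$$
I-P_t(z_i)=\big(I-P_{t-1}(z_i)\big)+z_iu_t(z_i)v_t(z_i)^\top .
$$
By (4.1), the remainder has seminorm at most $2^{-k}\Gamma(1+\sum_iz_i)$. Property 1 gives the same bound with $S_{t-1}$ in place of $S_t$.

Combine the old guesses with coefficients $L_i(z')$. All nodes are at most $2^{m+1}$, so the error at $z'$ is at most
$$
11^k22^{-k}+2^{-k}\Gamma\big(1+(k+1)2^{m+1}\big)\le2^{-k/2}\le\gamma_0(z').
$$
Ten Newton steps reduce this to $22^{-k}$, because $(5/4)^{10}/2>\log_222$. All new nodes are treated in parallel. Each operation preserves balance, and the register bounds follow as in part (a). ∎

**Perturbed inputs (Lemma 3.5).** While the two runs differ by at most $1$, all registers have seminorm at most $2M$. A linear combination multiplies the difference by at most $M$. By trilinearity, the difference of two heads is a sum of three heads, each with one difference as an argument. Lemma 3.1 with $\theta=e$ bounds the resulting factor by $3\cdot2e^2(2M)^2\le180M^2$. Induct over the rounds. ∎

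## 5 Prompt Distributions with Small Innovations

We now bound $\Gamma$ for random prompts. The labels may be any adapted sequence, and a random task may be included in $\mathcal F_0$. The probabilistic estimates are proved in Appendix B.

### 5.1 Sub-Gaussian Designs

**Assumption 5.1.** *We have $x_t=C^{1/2}\xi_t$, where $C\succeq0$ is fixed, $n\|C\|\le1$ and $\operatorname{tr}C\le1$. The vector $\xi_t$ is $\mathcal F_t$-measurable and independent of $\mathcal F_{t-1}$. Its coordinates are independent, have mean zero and variance one, and satisfy $\mathbb Ee^{s\xi_{ti}}\le e^{\psi^2s^2/2}$ for all real $s$.*

This covers centered Gaussian inputs with any covariance, and uniform inputs on a centered cube. The conditions on $C$ only fix the scale. Dividing the inputs by a further constant makes $\mathbb P(\mathcal E)\ge1-e^{-n}$, by Proposition A.3. Constants may depend on $\psi$.

**Lemma 5.2.** *Under Assumption 5.1, $\|w^\eta\|_{\mathcal E}=O(\sqrt p\,\log\kappa)$ for all $\eta\in[0,\kappa]$.*

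Take $p$ to be a large constant multiple of $\log(\kappa/\delta)$. Then $m=O(\log\log(\kappa/\delta))$, and Theorem 3.2 gives our main result.

**Theorem 5.3.** *There are causal linear transformers with*

*(a) one head per layer, width $O(d)$ and depth $O\big(\log\kappa\,\log\log\frac\kappa\delta+\log\log\frac1\epsilon\big)$;*

*(b) $H=O(\log\log\frac\kappa\delta)$ heads per layer, width $O(Hd)$ and depth $O\big(\log\kappa+\log\log\frac1{\epsilon\delta}\big)$,*

*which fail with probability at most $\delta$ under every distribution satisfying Assumption 5.1. Their programs do not depend on $d$, $n$ or $C$.*

### 5.2 Arbitrary Distributions

**Lemma 5.4.** *If each $x_t$ is independent of $\mathcal F_{t-1}$ and $n\|\mathbb Ex_tx_t^\top\|\le1$, then $\|w^\eta\|_{\mathcal E}=O\big(\sqrt{\kappa(p+\log d)}\big)$ for all $\eta\in[0,\kappa]$.*

Taking $p$ to be a large constant multiple of $\log(d\kappa/\delta)$ yields the following.

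**Theorem 5.5.** *Under the hypothesis of Lemma 5.4, a causal linear transformer with one head per layer, width $O(d)$ and depth*
$$
O\Big(\log\kappa\,\big(\log\kappa+\log\log\tfrac d\delta\big)+\log\log\tfrac1\epsilon\Big)
$$
*fails with probability at most $\delta$. Its program does not depend on the distribution or on $n$.*

### 5.3 A Lower Bound on Depth

A degree argument shows that the dependence on $\kappa$ and $\epsilon$ in Theorem 5.3(b) cannot be improved.

**Proposition 5.6.** *Let $\epsilon,\delta\le1/(48\kappa)$. Consider a linear transformer with any width, any number of heads and any masks. If it fails with probability at most $\delta$ under every Gaussian instance of Assumption 5.1, its depth is at least $\frac12\log_3\kappa+\log_3\log\frac1\epsilon-O(1)$.*

## 6 Generalization to Minimum-Norm Least Squares

The benchmark in [7, 8] is the unregularized prediction $x_t^\top\Sigma_{t-1}^\dagger\sum_{s<t}x_sy_s$. It comes from the minimum-norm interpolant on underdetermined prefixes and from ordinary least squares on overdetermined ones. Let $\mathcal E_\kappa$ be the event that all nonzero eigenvalues of all $\Sigma_t$ lie in $[1/\kappa,1]$.

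**Theorem 6.1.** *If $\kappa\ge d$, Theorem 5.3 also holds with these predictions in place of $y_t^\star$, and with $\mathcal E_\kappa$ in place of $\mathcal E$.*

The spectral gap lets us square a small ridge in a constant number of layers, so the second-order rate survives. The proof is in Appendix C.

## 7 Conclusions and Future Work

On sub-Gaussian prompts, one causal head per layer converges at second order at a dimension-free depth, and serves all prefixes in one pass. We do not know whether the remaining factor $\log\log\kappa$ is necessary for a single head.

Our results concern the existence of weights for linear attention in exact arithmetic. It would be valuable to extend them to softmax attention, and to learn whether training finds a similar algorithm. The innovations $w^\eta$, with $\eta$ growing geometrically across layers, are a concrete target for probing trained networks.

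## A Probabilistic Tools

The vectors $\xi_t$ are as in Assumption 5.1. The letter $c$ denotes positive constants that depend only on $\psi$ and may change between occurrences. We need two published results. The first is the matrix deviation inequality [14], specialized to an ellipsoid.

**Proposition A.1.** *Let $Z$ have rows $\xi_1,\dots,\xi_k$, let $F$ be a fixed matrix, and let $\rho\ge1$. With probability at least $1-2e^{-\rho}$, every unit vector $q$ satisfies*
$$
\sqrt k\,\|F^\top q\|\le\|ZF^\top q\|+c\big(\|F\|_F+\sqrt\rho\,\|F\|\big).
$$

**Proposition A.2 (Hanson–Wright [18]).** *For a fixed matrix $M$ and $s>0$,*
$$
\mathbb P\big(|\xi_t^\top M\xi_t-\operatorname{tr}M|>s\big)\le2\exp\big(-c\min\{s^2/\|M\|_F^2,\ s/\|M\|\}\big).
$$

The next bound adapts the Gaussian linearization of [10] to predictable matrices.

**Proposition A.3.** *Let $F_1,\dots,F_k$ be predictable, with $\|F_t\|^2\le\nu$ and $\|F_t\|_F^2\le\tau$. With probability at least $1-e^{-\rho}$, the matrix with columns $F_t\xi_t$ has squared operator norm at most $c(\tau+\nu(k+\rho))$.*

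**Proof.** Fix a unit vector $\alpha\in\mathbb R^k$. Put $Y=\sum_t\alpha_tF_t\xi_t$ and $V=\sum_t\alpha_t^2F_tF_t^\top$, so that $\|V\|\le\nu$ and $\operatorname{tr}V\le\tau$. Let $g$ be an independent standard Gaussian vector. Successive conditioning gives
$$
\mathbb E\exp\big(2s\langle g,Y\rangle-2s^2\psi^2g^\top Vg\big)\le1 .
$$
Take $s^2=1/(8\psi^2\nu)$. By Cauchy–Schwarz, and since $(1-2a)^{-1/2}\le e^{2a}$ for $0\le a\le1/4$,
$$
\mathbb Ee^{s^2\|Y\|^2/2}=\mathbb Ee^{s\langle g,Y\rangle}\le\big(\mathbb Ee^{2s^2\psi^2g^\top Vg}\big)^{1/2}\le e^{\tau/(4\nu)} .
$$
Thus $\|Y\|^2\le4\psi^2\tau+16\psi^2\nu(2k+\rho)$ except with probability $e^{-2k-\rho}$. Take a union bound over a $\frac12$-net of the sphere with at most $5^k$ points. The operator norm is at most twice the maximum over this net [21]. ∎

## B Proofs for Section 5

Properties 1 and 2 of Section 4 give, for every $\eta$,
$$
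\|w^\eta\|_{\mathcal E}\le\sqrt{1+\eta}\,\|x\|_{\mathcal E}. \tag{B.1}
$$

**Proof of Lemma 5.2.** Fix predictable contractions $A_t$. Proposition A.3 with $F_t=A_tC^{1/2}$, $\nu=1/n$ and $\tau=1$ gives $\|x\|_{\mathcal E}\le c\sqrt p$. With (B.1), this settles the case $\eta<1$.

Now let $1\le\eta\le\kappa$. Put
$$
P_t=(I+\eta\Sigma_t)^{-1},\qquad F_t=\sqrt\eta\,P_{t-1}^{1/2}C^{1/2},\qquad M_t=F_t^\top F_t .
$$
Then $(\sigma_t^\eta)^2=1+\|F_t\xi_t\|^2$, and
$$
A_tw_t^\eta=\sqrt{1+1/\eta}\;r_t,\qquad r_t=A_tP_{t-1}^{1/2}F_t\xi_t/\sigma_t^\eta,\qquad\|r_t\|\le1 .
$$
The matrices $M_t$ are predictable and decrease in the semidefinite order. Hence
$$
\nu_t=\max\{\|M_t\|,1/n\},\qquad\tau_t=1+\operatorname{tr}M_t
$$
are predictable and nonincreasing.

Split $1,\dots,n$ into windows. A new window starts as soon as $\nu_t$ or $\tau_t$ is at most half its value at the start of the current window. Since $1\le n\nu_t\tau_t\le\kappa(1+\kappa)$, there are at most $4\log_2\kappa$ windows.

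Fix $\rho\ge1$. Condition on a window starting at time $i$, and on $\mathcal F_{i-1}$. Write $\nu,\tau,F$ for the values at time $i$.

*The window is short.* For $i+k\le n$, let $Z$ have rows $\xi_i,\dots,\xi_{i+k-1}$. Then
$$
M_{i+k}=F^\top(I+FZ^\top ZF^\top)^{-1}F .
$$
By Proposition A.1 and $\tau\ge1$, there is a constant $c_1\ge1$ such that, except with probability $2e^{-\rho}$,
$$
kFF^\top\preceq c_1(\tau+\rho\nu)(I+FZ^\top ZF^\top).
$$
On this event, $\|M_{i+k}\|\le c_1(\tau+\rho\nu)/k$.

Choose $k=\lceil2c_1(\tau/\nu+\rho)\rceil$. If $i+k\le n$, then $k<n$, which forces $\nu>2/n$. So $\nu_{i+k}\le\nu/2$, and the window has at most $k$ indices. If $i+k>n$, it has at most $k$ indices anyway.

*The window has small norm.* Let $c_2\ge1$ be a large constant. If $\tau/\nu\le c_2\rho$, then $k\le c\rho$. The columns $r_t$ in the window then form a matrix of squared norm at most $c\rho$.

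Otherwise $k\le c\tau/\nu$. Membership of $t$ in the window is predictable. It implies $\tau_t>\tau/2$, $\|M_t\|\le\nu$ and $\|M_t\|_F^2\le\nu\tau$. We have
$$
(\sigma_t^\eta)^2=\tau_t+\xi_t^\top M_t\xi_t-\operatorname{tr}M_t .
$$
By Proposition A.2, this is at least $\tau/4$ on the first $k$ indices of the window, except with probability $2ke^{-c\tau/\nu}$. That probability is at most $e^{-\rho}$ once $c_2$ is large.

By Proposition A.3, the corresponding numerators $A_tP_{t-1}^{1/2}F_t\xi_t$ form a matrix of squared norm at most $c(\tau+\nu(k+\rho))\le c\tau$, except with probability $e^{-\rho}$. The window therefore has squared norm at most $c$.

The quantity $|r|^2$ is at most the sum of the squared norms of the windows. A union bound gives, for every $\rho\ge1$,
$$
\mathbb P\big(|Aw^\eta|^2>c\rho\log\kappa\big)\le c\,e^{-\rho}\log\kappa .
$$
Integrating this tail proves the lemma. ∎

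**Proof of Lemma 5.4.** We use the method of Ahlswede and Winter [1]. Fix predictable contractions $A_t$, and let $Y_t=A_tx_tx_t^\top A_t^\top\mathbf 1\{\|x_t\|\le1\}$. Since $0\preceq Y_t\preceq I$,
$$
\mathbb E[e^{Y_t}\mid\mathcal F_{t-1}]\preceq I+2\,\mathbb E[Y_t\mid\mathcal F_{t-1}]\preceq(1+2/n)I .
$$
The Golden–Thompson inequality states that $\operatorname{tr}e^{X+Y}\le\operatorname{tr}(e^Xe^Y)$ for symmetric matrices [3]. Applying it at each step gives $\mathbb E\operatorname{tr}\exp(\sum_tY_t)\le e^2d$.

On $\mathcal E$ we have $|Ax|^2=\|\sum_tY_t\|$. Hence
$$
\mathbb P\big(\mathcal E\cap\{|Ax|^2>2+\log d+\rho\}\big)\le e^{-\rho}.
$$
Integrate and apply (B.1). ∎

**Proof of Proposition 5.6.** Take $n=2$, $C=\frac12\mathbf e_1\mathbf e_1^\top$, $y_1=1$ and $y_2=0$, and identify the inputs with scalars. The rectangle $[-\frac12,\frac12]\times[\frac14,\frac12]$ lies in $\mathcal E$, and the density of $(x_1,x_2)$ on it exceeds $1/6$. By Fubini, for some $x_2\in[\frac14,\frac12]$ the failing values of $x_1\in[-\frac12,\frac12]$ have measure at most $24\delta\le1/(2\kappa)$.

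With $L$ layers, the output is a polynomial of degree at most $3^L$. So
$$
R(x_1)=(x_1^2+\kappa^{-1})\hat y_2-x_1x_2
$$
has degree at most $N=3^L+2$. It is bounded by $\epsilon$ on $[-\frac12,\frac12]$ outside the failing set, while $|R(\mathrm i/\sqrt\kappa)|\ge1/(4\sqrt\kappa)$.

We use two classical inequalities for polynomials of degree $N$ on $[-\frac12,\frac12]$. By Remez's inequality, a bound that holds outside a set of measure $s\le1/2$ holds on the whole interval after multiplication by $e^{cN\sqrt s}$ [4]. By Bernstein's lemma, the modulus at $\mathrm it$, for $t>0$, is at most $e^{2Nt}$ times the maximum on the interval [17, 20]. Together they give
$$
\epsilon^{-1/2}\le\frac1{4\epsilon\sqrt\kappa}\le e^{cN/\sqrt\kappa}.
$$
Hence $N\ge c\sqrt\kappa\log(1/\epsilon)$. ∎

## C Proof of Theorem 6.1

Follow the proof of Theorem 5.3 with $\kappa^{12}$ in place of $\kappa$, starting from $\mathcal G=\mathcal E_\kappa$, and stop before the last head. With $O(\log\log2\kappa)$ final Newton steps, we obtain gains of $x$ at $\eta=\kappa^{12}$ with error at most $\eta^{-26}$.

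The seminorm is at most the supremum of the Frobenius norm on $\mathcal G$, and $\sum_t\|x_t\|^2\le d\le\kappa^2$ there. From now on we may therefore apply Lemma 3.3 to $x$ with $\Gamma=\kappa$.

Suppose that $\eta\ge\kappa^{12}$ and the error at $\eta$ is at most $\eta^{-26}$. We obtain error $\eta^{-52}$ at $\eta^2$ in $O(1)$ single-head layers.

At cost $2\eta^{-p}$, both error registers have operator norm at most $\eta^{-25}$. With $P_t=(I+\eta\Sigma_t)^{-1}$, identity (3.2) gives
$$
\|\hat P_t-P_t\|\le3\kappa\eta^{-24}\le\eta^{-23}.
$$
The spectrum of $P_t$ lies in $\{1\}\cup[0,\kappa/\eta]$. Moreover, with $\alpha=1/\eta$,
$$
(I+\eta^2\Sigma_t)^{-1}=\phi(P_t),\qquad\phi(s)=\frac{\alpha s}{1-(1-\alpha)s}.
$$
Define $\phi_1(s)=s$ and $\phi_{i+1}(s)=\alpha s+(1-\alpha)s\phi_i(s)$. The function $\phi$ is a fixed point of this recursion. By induction, $\phi_i$ is a convex combination of $s,\dots,s^i$, and $|\phi(s)-\phi_i(s)|\le s^i$ on $[0,1]$. Also $\phi_i(1)=\phi(1)=1$. Therefore
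$$
\|\phi_{24}(\hat P_t)-\phi(P_t)\|\le48\eta^{-23}+(\kappa/\eta)^{24}\le2\eta^{-22}.
$$
The registers $\phi_{24}(\hat P_t)x_t$ and $\phi_{24}(\hat P_{t-1})x_t$ take $O(1)$ heads to compute. By the Frobenius bound, their error at $\eta^2$ is at most $2\kappa\eta^{-22}\le\eta^{-20}\le\gamma_0(\eta^2)$. Five Newton steps reduce it to $\eta^{-52}$. The passage costs $O(\eta^{-p})$, and these costs sum to $O(e^{-p})$ over all squarings.

After $O(\log\log(1/\epsilon))$ squarings we have $\eta\ge\epsilon^{-2}$. The last head of Theorem 3.2 now returns the predictions for ridge $1/\eta$ to within $e\eta^{-25}\|y\|$ in Euclidean norm.

The vector $\sum_{s<t}x_sy_s$ lies in the range of $\Sigma_{t-1}$. On that range, $(\Sigma_{t-1}+\eta^{-1}I)^{-1}$ differs from $\Sigma_{t-1}^\dagger$ by at most $\kappa^2/\eta$. So the vectors of ridge and minimum-norm predictions differ by at most $\kappa^3\eta^{-1}\|y\|\le\eta^{-3/4}\|y\|$. The two errors sum to at most $\eta^{-1/2}\|y\|\le\epsilon\|y\|$. ∎
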